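# The sharp leading constant in the multivariate Dvoretzky–Kiefer–Wolfowitz inequality

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** — Let $F_n$ be the empirical distribution function of $n$ independent observations with an arbitrary distribution function $F$ on $\mathbb R^d$. We prove that, for all $n$, $d$, $t>0$ and either sign,

$$\Pr\big(\sqrt n\,\sup \pm(F_n-F)>t\big)\le \frac{(4t^2+Kd)^{d-1}}{(d-1)!}\,e^{-2t^2},$$

where $K$ is an absolute constant, which we do not compute. For each fixed $d$, the supremum of the left-hand side over $n$ and $F$ is equivalent to $\kappa_d\,t^{2(d-1)}e^{-2t^2}$ as $t\to\infty$, with $\kappa_d$ given by a variational formula. We have $\kappa_d=4^{d-1}/(d-1)!$ if and only if $d\le4$. In the plane, a single distribution is least favourable for the one-sided statistics at every sample size and every level.

*Key-words and phrases:* Empirical processes, Kolmogorov–Smirnov statistic, exponential bounds, comparison inequalities, ballot theorem.

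**RÉSUMÉ.** — Nous déterminons, par une formule variationnelle, la meilleure constante asymptotique dans l'inégalité de Dvoretzky–Kiefer–Wolfowitz sur $\mathbb R^d$, uniformément en la loi et en la taille de l'échantillon. Elle vaut $4^{d-1}/(d-1)!$ si et seulement si $d\le 4$. Une inégalité non asymptotique ayant ce coefficient dominant est établie en toute dimension.

**TABLE OF CONTENTS**

1. Introduction
2. Comparison of empirical processes
3. An exponential bound for the empirical distribution function
4. The best constant in each dimension

Appendix

## 1. INTRODUCTION

**1.1. GENERALITIES.** — Let $P$ be a law on $\mathbb R^d$ with distribution function $F$, and let $F_n$ be the empirical distribution function of an $n$-sample from $P$. We set

$$D_n^{\pm}=\sqrt n\,\sup_x\pm(F_n-F)(x),\qquad D_n=\max(D_n^+,D_n^-).$$

For $d\ge2$ the laws of these statistics depend on $P$, even among continuous distributions. A confidence band for an unknown $F$ is therefore governed by

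$$\pi_d^\pm(t)=\sup_{n,P}\Pr(D_n^\pm>t),\qquad \pi_d(t)=\sup_{n,P}\Pr(D_n>t).$$

We wish to know these functions as precisely as possible.

**1.2. THE CLASSICAL BIBLIOGRAPHY.**

1.2.1. On the line, Dvoretzky, Kiefer and Wolfowitz [8] proved that $\pi_1^\pm(t)\le Ce^{-2t^2}$. Massart [15] obtained the best constant $C=1$, and Reeve [17] removed a remaining restriction on small $t$.

1.2.2. In higher dimensions the problem goes back to Kiefer and Wolfowitz [13]. Kiefer [12] proved that $\pi_d(t)\le C(d,\eta)e^{-(2-\eta)t^2}$ for every $\eta>0$. This fails for $\eta=0$.

**1.3. THE WORKS ON THE POLYNOMIAL FACTOR.**

1.3.1. Alexander [3] and Massart [14] reached the exponent $2$ at the price of a polynomial in $t$. The degree in [14], which is our starting point, is $6(d+\eta)$. The appendix of that paper, following Goodman and Cabaña, gives

$$\pi_d^\pm(t)\ge e^{-2t^2}\sum_{j<d}\frac{(2t^2)^j}{j!}.$$

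The gap between the two bounds is pointed out there.

1.3.2. Talagrand [20] proved the bound $Ct^{-1}(Ct^2/d)^de^{-2t^2}$ for classes of Vapnik–Červonenkis dimension $d$. Under an entropy condition on the sets of measure close to $1/2$, his method gives the degree $2(d-1)$, with an unspecified constant depending on the entropy parameters (see also [21], Section 2.14).

1.3.3. For the Gaussian limit, Adler and Brown [1] proved a bound $C(d)t^{2(d-1)}e^{-2t^2}$ for large $t$. In the plane they found the extremal law and the constant by means of Slepian's lemma. For a fixed smooth $P$, exact asymptotics follow from the theory of Gaussian fields: see [10], [16], [6], [4].

**1.4. THE PRESENT WORK.** — The asymptotics of 1.3.3 do not determine $\pi_d^\pm$, because the worst $P$ and the worst $n$ may change with $t$. We prove three results.

- Theorem 3.2 is the inequality of the summary.
- Theorem 4.1 gives an equivalent of $\pi_d^\pm(t)$ and $\pi_d(t)$ in every dimension. The one-sided constants for $d=2,3,4$ are $4$, $8$ and $32/3$.
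- Theorem 2.5 identifies the worst law in the plane for each finite $n$.

The appendix adds a bound with no unspecified constant.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. For $y\in\mathbb R_+^d$ we write $|y|=\sum y_i$. The symbols $\le$, $\vee$, $\wedge$ are understood coordinatewise.

## 2. COMPARISON OF EMPIRICAL PROCESSES

**2.1. REDUCTIONS AND NOTATIONS.** — A law is called *regular* if it has a strictly positive $C^\infty$ density on $[0,1]^d$.

For fixed $n$ and $t$, it is enough to bound $\Pr(D_n^\pm>t)$ over regular laws. Indeed, by the quantile transformation, the quadrants of any law form a subfamily of the quadrants of a law with uniform marginals. Such a law is a weak limit of regular laws. Over a finite set of quadrants, the probability of a strict crossing is lower semicontinuous along this approximation. We then let the finite set increase to a dense set.

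We reflect the cube and pass to complements, which exchanges the two signs. Thus we work with

$$A(x)=\{\omega\in[0,1]^d:\ \omega_i<x_i\text{ for some }i\},\qquad g(x)=P(A(x)).$$

It suffices to let $x$ range over the rational points of $[0,1[^d$, so no question of measurability arises.

Let $N(B)$ be the number of observations in $B$. We fix a sign and set

$$Z(B)=\pm\big(N(B)-nP(B)\big),\qquad u=t\sqrt n,\qquad \varepsilon=t/\sqrt n .$$

The event under study is $\{\sup_xZ(A(x))>u\}$.

The first lemma takes the place of Slepian's. It expresses the known stability of the orthant orders under convolution (see [18]).

**2.2. LEMMA.** — *Let $(B_y)$ and $(B_y')$ be events with the same countable index set, in spaces with laws $P$ and $P'$. Let $N$ and $N'$ be the counting measures of $n$-samples from these laws, and let $(b_y)$ be real numbers.*

*If $P(\bigcup_SB_y)\le P'(\bigcup_SB'_y)$ for every finite $S$, then*
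$$\Pr(\exists y:\ N(B_y)>b_y)\le\Pr(\exists y:\ N'(B'_y)>b_y).$$

*If $P(\bigcap_SB_y)\ge P'(\bigcap_SB'_y)$ for every finite $S$, the same holds with $<b_y$ in place of $>b_y$.*

*Proof.* — We may assume that the index set is finite. The vector $(N(B_y))_y$ is a sum of $n$ independent vectors of indicators. We replace them one at a time by their primed versions.

Condition on the sum $(h_y)$ of the other $n-1$ vectors. If $h_y>b_y$ for some $y$, the event occurs in both cases. Otherwise it occurs exactly when the remaining observation falls in the union indexed by $S=\{y:h_y+1>b_y\}$. So no replacement decreases the probability. The second assertion follows by taking complements. ∎

Next we introduce coordinates in which the measure of $A(x)$ is linear. The construction is in the spirit of Wald's successive cuts [22] and of the comparison in [1].

**2.3. LEMMA.** — *Let $P$ be regular and $z\in[0,1[^d$. For $x\in\prod_i[z_i,1[$ put*
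$$s_i(x)=P\big(z_i\le\omega_i<x_i;\ \ \omega_j\ge x_j\text{ for }j<i;\ \ \omega_j\ge z_j\text{ for }j>i\big).$$
*Then $g(x)=g(z)+|s(x)|$. The map $s$ is a bijection onto $\{s\ge0:|s|<1-g(z)\}$, and its inverse is nondecreasing.*

*Proof.* — The events in the definition split $A(x)\setminus A(z)$ according to the first $i$ with $\omega_i<x_i$. This gives the identity.

The function $s_i$ depends only on $x_1,\dots,x_i$. As $x_i$ goes from $z_i$ to $1$, it increases continuously and strictly from $0$ to $1-g(z)-\sum_{j<i}s_j$. It is nonincreasing in $x_1,\dots,x_{i-1}$. Both remaining claims follow by induction on $i$. ∎

When $z=0$ we write $y(x)$ for this map, $x(y)$ for its inverse, and $B(y)=A(x(y))$. The family $B(y)$, $|y|<1$, is nondecreasing and $P(B(y))=|y|$. Hence, for finite nonempty $S$,

$$P\Big(\bigcup_{S}B(y)\Big)\le\min(1,|{\vee} S|),\qquad P\Big(\bigcap_SB(y)\Big)\ge|{\wedge} S|. \tag{2.3.1}$$

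**2.4. FREE BOXES.** — Let $p_0+\ell_1+\dots+\ell_d\le1$. In $[0,1]$ with Lebesgue measure, take disjoint intervals $J_0,\dots,J_d$ of lengths $p_0,\ell_1,\dots,\ell_d$. For $s\in\prod[0,\ell_i]$, let $B'_s$ be the union of $J_0$ and of the closed initial segments of $J_1,\dots,J_d$ of lengths $s_1,\dots,s_d$. We call $(B'_s)$ the *free box* with base $p_0$ and sides $\ell_i$.

Its unions and intersections have measures exactly $p_0+|{\vee}S|$ and $p_0+|{\wedge}S|$. Lemma 2.2 therefore gives the following principle.

2.4.1. *Let $(B_s)$, $s\in\prod[0,\ell_i]$, be nondecreasing, with $P(B_s)=p_0+|s|$. Then the supremum of $Z$ over any countable subfamily is stochastically smaller than its supremum over the free box.*

In the plane, one family dominates all the others at once. The next result is the finite-sample form of the Gaussian theorem of Adler and Brown [1].

**2.5. THEOREM.** — *Let $d=2$. For every $n$, every $t$ and either sign, $\Pr(D_n^\pm>t)$ is maximal when $P$ is the law of $(U,1-U)$, with $U$ uniform on $[0,1]$.*

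*Proof.* — For this law the quadrants are the intervals of $[0,1]$. Put $I_y=[y_1,1-y_2]$ and $B'_y=I_y^c$. Then $B'_y$ has measure $|y|$, and $\bigcup_SB'_y$ has measure $\min(1,|{\vee}S|)$. By (2.3.1), the first hypothesis of Lemma 2.2 holds.

For the second, split $S$ into classes $S'$ according to the connected components of $\bigcup_SI_y$. The component of $S'$ has length $1-|{\wedge}S'|$, which is at least $P(\bigcup_{S'}B(y)^c)$ by (2.3.1). Summing over the classes shows that $P(\bigcup_SB(y)^c)$ is at most the length of $\bigcup_SI_y$. Lemma 2.2 and 2.1 finish the proof. ∎

## 3. AN EXPONENTIAL BOUND FOR THE EMPIRICAL DISTRIBUTION FUNCTION

**3.1. Description of the method.** — A single free box cannot cover the simplex $\{|y|<1\}$, since it would need total mass $d$. We therefore cut the central part of the simplex into cubes of side of order $1/d$ and apply 2.4.1 to each.

In a free box we locate the point where the maximum is attained. Negative association and the ballot theorem bound its law by a product of one-dimensional measures. Each of these is essentially $8t^2$ times Lebesgue measure, plus a bounded mass near the ends of the side. The cuts thus affect only the lower-order terms.

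*Statement of the result.*

**3.2. THEOREM.** — *There is an absolute constant $K$ such that, for all $d\ge1$ and $t>0$,*
$$\pi_d^\pm(t)\le\frac{(4t^2+Kd)^{d-1}}{(d-1)!}\,e^{-2t^2}.$$
*Consequently $\pi_d(t)$ is at most twice this quantity.*

*Comments.*

— For $d=1$ this is the inequality of [15] and [17]. We prove it for $d\ge2$.

— By 1.3.1, the exponent and the degree are optimal for every $d$. By Theorem 4.1, the leading coefficient is optimal for $d\le4$.

— The bound is informative as soon as $t^2\ge Cd$. By 1.3.1, this order in $d$ is the right one.

— The term $Kd$ cannot be omitted. For $n=1$ and the law of Theorem 2.5 we have $D_1^+=1$, which forces $2K\ge e^2-4$.

Three lemmas are needed. The first disposes of the regions that do not contribute.

**3.3. LEMMA.** — *There is an absolute $C_0\ge 1$ with the following property. Let $\mathscr C$ be a countable class of Vapnik–Červonenkis dimension at most $d$, let $M=\sup_{\mathscr C}Z$, and let $t^2\ge C_0d$. Then:*

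*a) $\Pr(M>2u)\le e^{-7t^2}$.*

*b) If $\varepsilon\ge1/100$, then $\Pr(M>u)\le e^{-(2+c)t^2}$.*

*c) The bound in b) also holds if $\varepsilon\le 1/100$ and no set of $\mathscr C$ has measure in $]1/3,2/3[$.*

*Proof.* — The entropy bound gives $EM\le C\sqrt{nd}$ ([21], Theorems 2.6.4 and 2.14.1). So $EM\le\eta u$, where $\eta$ is as small as we wish if $C_0$ is large.

Conditionally on the past, each increment of the Doob martingale of $M$ lies in an interval of length $1$. Hence
$$Ee^{\theta(M-EM)}\le e^{nH(\theta)},\qquad H(\theta)=\max_{0\le p\le1}\big[\log(1-p+pe^\theta)-\theta p\big].$$
Hoeffding's lemma $H(\theta)\le\theta^2/8$ gives a).

This last inequality is strict for $\theta\ne0$, because the second derivative of the bracket in $\theta$ equals $1/4$ at one point at most. By compactness, $H(\theta)\le(1-c)\theta^2/8$ on $[1/25,4]$. We may assume $\varepsilon\le1$, and the choice $\theta=4\varepsilon$ gives b).

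In case c) the variances are at most $2/9$. Bousquet's inequality [5] then states that
$$\Pr(M\ge EM+r)\le\exp\Big(-\frac{r^2}{4n/9+4EM+2r/3}\Big).$$
With $r=(1-\eta)u$ and $\eta\le1/100$, the right-hand side is at most $e^{-2.1t^2}$. ∎

In the next two lemmas we assume $t^2\ge C_0d$ and $\varepsilon\le1/100$. We may enlarge $C_0$, and the constants $C$ do not depend on it. Put
$$\chi(\ell)=(n\ell)^{-1/2}e^{-t^2\ell/4}.$$

**3.4. LEMMA.** — *Let $1/4\le p\le3/4$ and $0<\ell\le1/8$. Let $k$ be an integer such that $w=k-np$ lies in $]u,2u]$, and put*
$$a=\frac w{np},\qquad b=\frac w{n(1-p)}.$$
*Let $\alpha(\ell)$ be the probability that the counting function of $k$ independent uniform points of $[0,p]$ satisfies $1+N(r)\ge nr$ for all $r\le\ell$. Let $\beta(\ell)$ be the probability that the counting function of $n-k$ independent uniform points of $[0,1-p]$ satisfies $N(r)\le nr$ for all $r\le\ell$. Then*
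$$\alpha(\ell)\le2a(1+Ct^{-2})+C\chi(\ell),\qquad \beta(\ell)\le b+\chi(\ell).$$

Note that $a$ and $b$ lie in $[\varepsilon,8\varepsilon]$. Lemma 3.4 is proved in the appendix.

**3.5. LEMMA.** — *Let $M$ be the supremum of $Z$ over a free box with $p_0\ge1/4$, $p_0+\sum\ell_i\le3/4$ and all $\ell_i\le1/8$. Then*
$$\Pr(M>u)\le e^{-7t^2}+\frac{e^{-2t^2}}{8t^2}\exp\Big(\frac{Cd^2}{t^2}-\frac{t^2\varepsilon^2}3\Big)\int\varphi(p_0+|s|)\prod_{i=1}^d\big(8t^2ds_i+\varrho_{\ell_i}(ds_i)\big),$$
*where the integral is over $\prod[0,\ell_i]$ and:*

- *$\varrho_\ell$ is a measure on $[0,\ell]$ of mass at most $C$, depending only on $\ell,n,t$ and the sign;*
- *$\varphi$ is a normal density depending only on $n,t,d$ and the sign, with mean within $\varepsilon$ of $1/2$ and variance between $1/(16t^2)$ and $1/(8t^2)$.*

*Proof.* — Up to endpoints, the complements of the sets of a free box form a free box satisfying the same hypotheses. So we may take the sign $+$.

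A free box has Vapnik–Červonenkis dimension at most $d$, and its supremum is almost surely that of a countable subfamily. By Lemma 3.3 a), it remains to bound $\Pr(u<M\le2u)$.

*Locating the maximum.* — We have $Z(B'_s)=Z(J_0)+\sum_i Z_i(s_i)$, where each $Z_i$ decreases between upward jumps. So the maximum is attained at a point $s$ whose coordinates are either $0$ or the position of an observation. Let
$$I=\{i:s_i>0\},\qquad m=\operatorname{card}I,\qquad p=p_0+|s|,\qquad k=N(B'_s).$$
The intensity of having observations at the positions $s_i$, $i\in I$, and $k$ observations in all in $B'_s$ is
$$\frac{n!}{(k-m)!\,(n-k)!}\,p^{k-m}(1-p)^{n-k}\le\mathrm b(k,p)\Big(\frac kp\Big)^m,$$
where $\mathrm b(k,p)=\binom nkp^k(1-p)^{n-k}$.

Given this, the other $k-m$ points inside $B'_s$ and the $n-k$ points outside are independent and uniform. Maximality imposes two kinds of conditions.

- For $i\in I$, moving back from $s_i$ must not increase $Z_i$. These are increasing events, carried by disjoint inner segments of lengths $s_i$.
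- For every $i$, moving forward from $s_i$ must not increase $Z_i$. These are decreasing events, carried by disjoint outer segments of lengths $\ell_i-s_i$.

Multinomial counts are negatively associated [11]. Given the counts, the configurations in different segments are independent, and the probabilities of these events are monotone in the counts. So, for each kind, the joint probability is at most the product of the individual ones.

Raising the number of inner points from $k-m$ to $k$ only makes the inner conditions more likely. With the notation of Lemma 3.4, and since $k/p=n(1+a)$, we get

$$\Pr(u<M\le2u)\le\int\sum_{k:\,u<w\le2u}\mathrm b(k,p)\prod_{i=1}^d\Big(\delta_0(ds_i)+n(1+a)\,\alpha(s_i)\,\beta(\ell_i-s_i)\,ds_i\Big). \tag{3.5.1}$$

Here $p=p_0+|s|$, and $w,a,b,\alpha,\beta$ are those attached to $(k,p)$.

*The one-dimensional factors.* — Put
$$\varrho_\ell(ds)=\delta_0(ds)+Cn\big[\varepsilon\chi(s)+\varepsilon\chi(\ell-s)+\chi(s)\chi(\ell-s)\big]ds .$$
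Its mass is bounded, because
$$n\varepsilon\int_0^\infty\chi=2\sqrt\pi,\qquad n\int_0^\ell\chi(s)\chi(\ell-s)\,ds\le\pi .$$
We have $2nab=8t^2(w/u)^2/(4p(1-p))$. By Lemma 3.4, the $i$-th factor in (3.5.1) is thus at most $h\cdot(8t^2ds_i+\varrho_{\ell_i}(ds_i))$, where
$$h=\frac{(1+8\varepsilon)(1+Ct^{-2})}{4p(1-p)}\Big(\frac wu\Big)^2\ge1 .$$

*Summation over $k$.* — Let $q=k/n$, and let $\mathrm{kl}(q,p)$ be the Kullback information between the Bernoulli laws. Stirling's formula gives
$$\mathrm b(k,p)\le(2\pi nq(1-q))^{-1/2}e^{-n\,\mathrm{kl}(q,p)}.$$
Put $v=p+\varepsilon/3-1/2$. From $1/(x(1-x))\ge4+16(x-1/2)^2$ we obtain
$$\mathrm{kl}(p+\varepsilon,p)=\int_0^\varepsilon\frac{(\varepsilon-r)\,dr}{(p+r)(1-p-r)}\ge2\varepsilon^2+8\varepsilon^2v^2+\frac49\varepsilon^4 .$$
To the right of $p+\varepsilon$, the derivative of $\mathrm{kl}(\cdot,p)$ is at least $4\varepsilon$. Hence
$$n\,\mathrm{kl}(q,p)\ge2t^2+8t^2v^2+\tfrac49t^2\varepsilon^2+4\varepsilon(w-u).$$

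Both $1/(4p(1-p))$ and $1/(4q(1-q))$ are at most $\exp(Cv^2+C\varepsilon)$. Also $(w/u)^{2d}\le\exp(2d\varepsilon(w-u)/t^2)$.

The sum over $k$ is therefore bounded by a geometric series of ratio $e^{-\theta}$, with $\theta=4\varepsilon(1-d/(2t^2))$. Using $(1-e^{-\theta})^{-1}\le(1+\theta)/\theta$, we find
$$\sum_k\mathrm b(k,p)h^d\le\frac{e^{-2t^2}}{2t\sqrt{2\pi}}\exp\Big(-(8t^2-Cd)v^2-\frac49t^2\varepsilon^2+Cd\varepsilon+\frac{Cd}{t^2}\Big).$$

Let $\varphi(p)$ be the probability density proportional to $e^{-(8t^2-Cd)v^2}$. For $C_0$ large it has the stated properties, and
$$\frac{e^{-(8t^2-Cd)v^2}}{2t\sqrt{2\pi}}\le\frac{\varphi(p)}{8t^2}\,e^{Cd/t^2}.$$
Finally $Cd\varepsilon\le t^2\varepsilon^2/9+C'd^2/t^2$. The lemma follows. ∎

**3.6. PROOF OF THEOREM 3.2.** — Let $d\ge2$ and let $P$ be regular. If $t^2<C_0d$, the claimed bound is at least $K^{d-1}e^{-2C_0d}$, which is at least $1$ for $K\ge e^{4C_0}$.

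Assume now $t^2\ge C_0d$ and put
$$\Lambda=\frac{(4t^2)^{d-1}}{(d-1)!}\,e^{-2t^2}.$$
We shall show that

$$\Pr\big(\sup_xZ(A(x))>u\big)\le\Lambda\,e^{Cd^2/t^2}. \tag{3.6.1}$$

This suffices. Indeed $d^2\le2d(d-1)$, and $e^{2Cd/t^2}\le1+e^{2C}d/t^2$ because $d\le t^2$.

Note that $\Lambda e^{2t^2}\ge(t^2/d)^{d-1}\ge(t^2/d)\,C_0^{d-2}$. So, if $C_0$ is large,

$$C^de^{-2t^2}\le C^2\,\frac d{t^2}\,\Lambda , \tag{3.6.2}$$

and terms of this size can be absorbed in (3.6.1). By Lemma 3.3 we may therefore assume $\varepsilon\le1/100$ and keep only the sets $B(y)$ with $1/3\le|y|\le2/3$.

*The covering.* — Let $\delta=1/(12d)$. Cover this region by the cubes $\delta m+[0,\delta]^d$, $m\in\mathbb N^d$, that meet it. There are at most $\binom{9d}d\le(9e)^d$ of them, and all lie in $\{1/4\le|y|\le3/4\}$.

Apply 2.4.1 and Lemma 3.5 to each cube, add the results, and expand the products. Consider the terms $e^{-7t^2}$ and the terms with no Lebesgue factor. Since $\|\varphi\|_\infty\le2t$, they contribute at most $C^de^{Cd^2/t^2}e^{-2t^2}$ in all. By (3.6.2) this is acceptable.

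*The other terms.* — Let $\varrho$ be the sum of the translates of $\varrho_\delta$ by $0,\delta,2\delta,\dots$ Then $\varrho[0,r]\le C(1+r/\delta)$. For a term with $i\ge1$ Lebesgue factors, the image measure under $y\mapsto|y|$ has density at $p$ at most
$$(8t^2)^i\int_{|y'|\le p}\frac{(p-|y'|)^{i-1}}{(i-1)!}\,\varrho^{\otimes(d-i)}(dy').$$
The integrand is nonincreasing in each coordinate. So we may replace $\varrho$ by $C\delta_0+C\delta^{-1}dr$, whose distribution function is larger.

Put $\gamma=8t^2+C/\delta$. The sum of all these densities is at most the density of the absolutely continuous part of $(\gamma\,dr+C\delta_0)^{*d}$, namely
$$\sum_{i=1}^d\binom diC^{d-i}\gamma^i\frac{p^{i-1}}{(i-1)!}\le\gamma\,\frac{(\gamma p+Cd)^{d-1}}{(d-1)!}.$$
Here we used $d!/i!\le d^{d-i}$.

Let $G=\gamma/2+Cd$ and $\lambda=\gamma/G\le2$. Then $\gamma p+Cd\le Ge^{\lambda(p-1/2)}$, and the Laplace transform of $\varphi$ gives
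$$\int_0^\infty\varphi(p)(\gamma p+Cd)^{d-1}dp\le G^{d-1}\exp\Big(2d\varepsilon+\frac{Cd^2}{t^2}\Big).$$
Both $\gamma/(8t^2)$ and $G/(4t^2)$ are at most $e^{Cd/t^2}$. Moreover $2d\varepsilon-t^2\varepsilon^2/3\le3d^2/t^2$. So these terms contribute at most $\Lambda e^{Cd^2/t^2}$, and (3.6.1) is proved. ∎

## 4. THE BEST CONSTANT IN EACH DIMENSION

In this section $d\ge2$ is fixed, and the symbols $O$ and $o$ may depend on it. We define
$$\kappa_d=8^{d-1}\sup_F\int_{\{F=1/2\}}\frac{\partial_1F\cdots\partial_dF}{\|\nabla F\|}\,dS,$$
where $F$ runs over the distribution functions of regular laws and $dS$ is the surface measure.

**4.1. THEOREM.**

*1°) As $t\to\infty$,*
$$\pi_d^\pm(t)\sim\kappa_d\,t^{2(d-1)}e^{-2t^2},\qquad\pi_d(t)\sim2\kappa_d\,t^{2(d-1)}e^{-2t^2}.$$

*2°) If $d\le4$, then $\kappa_d=4^{d-1}/(d-1)!$.*

*3°) If $d\ge5$, then*
$$\frac{(4\log2)^{d-1}}{(d-1)!}\le\kappa_d<\frac{4^{d-1}}{(d-1)!}.$$

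*Comments.*

— The integral is the known Gaussian constant of a fixed smooth law. Part 1°) says that no choice of $n$ and $P$ depending on $t$, however singular, asymptotically exceeds the supremum of these constants.

— The threshold has a simple origin. To attain $4^{d-1}/(d-1)!$, the extreme quarters of the $d$ coordinates must be essentially disjoint events, and there is room for only four of them.

— We have no closed form for $\kappa_d$ when $d\ge5$.

**4.2. ANOTHER EXPRESSION OF THE INTEGRAL.** — We return to the notation of 2.1 and count quadrants by the points that support them, as is customary in random sampling arguments [7].

Let $P$ be a law on the cube with continuous marginals, and let $X^1,\dots,X^d$ be independent with law $P$. Put
$$\xi=(X^1_1,\dots,X^d_d),\qquad\mathscr E=\{X^i_j>X^j_j\text{ for all }i\ne j\},\qquad\sigma_P(\cdot)=\Pr(\mathscr E,\ g(\xi)\in\cdot\,).$$
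If $P$ is regular, the law of $\xi$ restricted to $\mathscr E$ has density $\prod_i\partial_ig$. By the coarea formula, $\sigma_P$ then has density
$$v_P(p)=\int_{\{g=p\}}\frac{\prod_i\partial_ig}{\|\nabla g\|}\,dS .$$
Thus $\kappa_d=8^{d-1}v_d$, where $v_d$ is the supremum of $v_P(1/2)$ over regular laws.

The triangular map $y(x)$ has Jacobian $\prod_i\partial_ig(x_1,\dots,x_i,0,\dots,0)$. Therefore

$$v_P(p)=\int_{|y|=p}\ \prod_{i=1}^d\frac{\partial_ig(x)}{\partial_ig(x_1,\dots,x_i,0,\dots,0)}\ dy_1\cdots dy_{d-1}\le\frac{p^{d-1}}{(d-1)!}. \tag{4.2.1}$$

Here $x=x(y)$. Each ratio is at most $1$, because $\partial_ig$ is nonincreasing in the other coordinates.

**4.3. LEMMA.** — *For regular $P$ and $1/3\le p\le2/3$, we have $v_P(p)\le\max(1,2p)^{d-1}v_d$.*

*Proof.* — Suppose that a regular law $\tilde P$ satisfies $\tilde g=\phi\circ g$ near $\{g=p\}$, with $\phi(p)=1/2$ and $\phi'(p)>0$. Then
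$$v_d\ge v_{\tilde P}(1/2)\ge\phi'(p)^{d-1}v_P(p).$$

If $p<1/2$, mix $P$ with the law of the coordinatewise minimum of two independent copies, giving the latter the weight $s=(1/2-p)/(p(1-p))<1$. The mixture is regular, with $\phi(g)=g+sg(1-g)$ and $\phi'(p)\ge1$.

If $p>1/2$, give $P$ the weight $1/(2p)$. Put the remaining mass on a smooth density supported so close to $(1,\dots,1)$ that it misses every $A(x)$ with $g(x)\le3/4$. Then $\phi(g)=g/(2p)$. ∎

**4.4. PROOF OF THEOREM 4.1.**

*The upper bound in 1°).* — Let $P$ be regular. All the estimates below are uniform in $P$ and $n$. By Lemma 3.3 we may assume $\varepsilon\le1/100$ and keep only the $x$ with $1/3\le g(x)\le2/3$.

Put $\delta=t^{-3/2}$, so that $t\delta\to0$ and $t^2\delta\to\infty$. For $m\in\mathbb N^d$ with $\delta|m|\le2/3$, define
$$z^m=x(\delta m),\qquad I^m_i=[\,x_i(\delta m),\ x_i(\delta m+\delta e_i)\,[\,,\qquad R^m=\prod_iI_i^m,$$
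$$S^m_i=\{\omega:\omega_i\in I^m_i\}\setminus A(z^m),\qquad\ell^m_i=P(S^m_i).$$

The interval $I^m_i$ depends only on $m_1,\dots,m_i$. When $m_i$ alone varies, these intervals are consecutive. So the boxes $R^m$ are disjoint. They cover $\{g\le2/3\}$: given $x$, choose each $m_i$ in turn as the largest integer with $z^m_i\le x_i$.

The definition of $y_i$ gives $\ell_i^m\le\delta$. Hence $\delta|m|\le g\le\delta|m|+d\delta$ on $R^m$, and we need only the $m$ with $\delta|m|\ge1/3-d\delta$.

Apply Lemma 2.3 with $z=z^m$. For $x\in R^m$ we have $s_i(x)\le\ell^m_i$. By 2.4.1, the sets $A(x)$, $x\in R^m$, are dominated by the free box with base $\delta|m|$ and sides $\ell^m_i$.

Let $\varphi_j(p)$ be the supremum of $\varphi$ over $[p-jd\delta,\,p+jd\delta]$. There are at most $\delta^{-d}$ boxes, so Lemma 3.5 gives

$$\frac{\Pr(\sup_x Z(A(x))>u)}{(8t^2)^{d-1}e^{-2t^2}}\le o(1)+(1+o(1))\,e^{-t^2\varepsilon^2/3}\sum_m\varphi_1(\delta|m|)\Big(\prod_i\ell^m_i+O(\delta^{d-1}t^{-2})\Big). \tag{4.4.1}$$

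At most $\delta^{1-d}$ indices share a given value of $|m|$. So the $O$-terms add up to $O(1/(\delta t^2))=o(1)$.

We next compare $\prod_i\ell_i^m$ with $\sigma_P$. If each $X^i$ lies in $S^m_i$ and in no other $S^m_j$, then $\mathscr E$ occurs and $\xi\in R^m$. Hence
$$\prod_i\ell^m_i\le\Pr(\mathscr E,\ \xi\in R^m)+\delta^{d-1}\sum_{i\ne j}P(S^m_i\cap S^m_j).$$

The overlaps are small on average, whatever the law. Fix $\omega$ and $i\ne j$. Once the other $d-2$ coordinates of $m$ are given, the conditions $\omega_i\in I^m_i$ and $\omega_j\in I^m_j$ determine $m_i$ and $m_j$. Therefore
$$\sum_mP(S^m_i\cap S^m_j)\le\delta^{2-d}.$$
Since $\varphi_1\le2t$, the overlaps contribute $O(t\delta)=o(1)$ to (4.4.1).

What remains is
$$\sum_m\varphi_1(\delta|m|)\Pr(\mathscr E,\ \xi\in R^m)\le\int_0^1\varphi_2(p)\,v_P(p)\,dp .$$
We have $\int\varphi_2=1+O(t\delta)$ and $v_P\le1$. There are two cases.

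- If $\varepsilon\ge t^{-1/2}$, the factor $e^{-t^2\varepsilon^2/3}$ makes (4.4.1) tend to $0$.
- Otherwise $\varphi_2$ concentrates at $1/2$, and Lemma 4.3 bounds the integral by $v_d+o(1)$.

This proves the upper bound for $\pi^\pm_d$. The one for $\pi_d$ follows from $\pi_d\le\pi_d^++\pi_d^-$.

*The lower bound in 1°).* — Let $P$ be regular, let $G_P$ be the Brownian bridge relating to $P$, and let $Q=[\eta,1-\eta]^d$ with $\eta$ small. We use the known asymptotic formula

$$\Pr\Big(\sup_{x\in Q}G_P(A(x))>t\Big)\sim(8t^2)^{d-1}e^{-2t^2}\int_{Q\cap\{g=1/2\}}\frac{\prod_i\partial_ig}{\|\nabla g\|}\,dS . \tag{4.4.2}$$

It is the Gaussian case of Corollary 2.9 of Chan and Lai [6], with the constant supplied by their Lemma 2.3 (see also [16], [4]). In their terms, the boundary is $t/\sqrt{g(1-g)}$, and the standardized field has correlation
$$1-(1+o(1))\sum_i\frac{\partial_ig\,|h_i|}{2g(1-g)}$$
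at lag $h$, uniformly on $Q$.

By the finite-dimensional central limit theorem, $\pi^\pm_d(t)$ is at least the left-hand side of (4.4.2). Let $t\to\infty$, then $\eta\to0$, and take the supremum over $P$.

For $\pi_d$ we must check that crossing both $t$ and $-t$ on $Q$ is negligible. This event forces $G_P(A(x))-G_P(A(x'))>2t$ for some $x,x'\in Q$. Both sets contain $A(\eta,\dots,\eta)$, so this difference has variance at most $1-g(\eta,\dots,\eta)<1$. Borell's inequality then bounds the probability by $o(e^{-2t^2})$.

*Proof of 2°).* — By (4.2.1), $v_d\le V:=2^{1-d}/(d-1)!$ for every $d$.

Let $(U_1,U_2)$ be uniform on the curve $|u_1-1/2|+|u_2-1/2|=1/2$. For $d\le4$, let $P$ be the law of the first $d$ coordinates of
$$(U_1,\ 1-U_1,\ U_2,\ 1-U_2).$$
Its marginals are uniform, so $\xi$ is uniform on the cube. Any two of its coordinates have sum at least $1/2$. Thus $|\xi|<1/2$ implies both $\mathscr E$ and $g(\xi)=|\xi|$. For $I=\,]1/2-h,1/2[$ it follows that
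$$\sigma_P(I)\ge h\,\frac{(1/2-h)^{d-1}}{(d-1)!}.$$

Let regular laws $P_k$ converge weakly to $P$. Their functions $g_k$ converge uniformly to $g$, and the event $\{\mathscr E,\ g(\xi)\in I\}$ is open. So $\liminf\sigma_{P_k}(I)\ge\sigma_P(I)$. On the other hand, Lemma 4.3 gives $\sigma_{P_k}(I)\le hv_d$ for $h\le1/6$. Letting $h\to0$ gives $v_d=V$.

*Proof of 3°).* — For the uniform law, $\prod_i\partial_ig=(1-g)^{d-1}$. A product of $d$ uniform variables has density $(\log2)^{d-1}/(d-1)!$ at $1/2$. This gives the lower bound.

Now let $P$ be any regular law. Smooth increasing changes of the coordinates do not affect $v_P$, and neither do permutations of the coordinates. So we may assume that the marginals are uniform.

The five events $\{\omega_i<0.22\}$, $i\le5$, have probabilities adding up to $1.1$. By Bonferroni's inequality, two of them meet with probability at least $0.01$. We may take these to be the first two.

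Here $x_1=y_1$ and $x_2\ge y_2$. So the first ratio in (4.2.1) is at most $P(\omega_2\ge y_2\mid\omega_1=y_1)$, and
$$V-v_P(1/2)\ge\int_{|y|=1/2}P(\omega_2<y_2\mid\omega_1=y_1)\,dy_1\cdots dy_{d-1}.$$
Restrict the integral to $y_1\le0.22$ and $0.22\le y_2\le0.24$. We obtain
$$V-v_P(1/2)\ge0.01\times0.02\times\frac{(0.04)^{d-3}}{(d-3)!}.$$
The right-hand side does not depend on $P$, so $v_d<V$. ∎

## APPENDIX

**1. Proof of Lemma 3.4.**

We use the ballot theorem [19]. Given $j$ independent uniform points of $[0,\ell]$, the probability that $N(r)\le nr$ for all $r\le\ell$ is $(1-j/(n\ell))_+$.

*The bound for $\beta$.* — Here $N(\ell)$ is binomial with mean $n\ell(1-b)$. Therefore
$$\beta(\ell)=E\Big(1-\frac{N(\ell)}{n\ell}\Big)_+=b+\frac{E(N(\ell)-n\ell)_+}{n\ell}.$$
The variance of $N(\ell)$ is at most $n\ell$. Chernoff's bound gives $\Pr(N(\ell)>n\ell)\le e^{-n\ell b^2/2}\le e^{-t^2\ell/2}$. By the Cauchy–Schwarz inequality, the last term is at most $\chi(\ell)$.

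*The bound for $\alpha$.* — Let $T$ be the first zero of $1+N(r)-nr$. Almost surely the process becomes negative just after $T$, so $\alpha(\ell)\le1-\Pr(T<\ell)$. The variable $nT$ is an integer. The ballot theorem, read backwards, gives
$$\Pr(nT=i)=\frac1i\Pr\big(N(i/n)=i-1\big).$$

Write $\mathrm p(j,\mu)=e^{-\mu}\mu^j/j!$ and $\rho=1+a$. A binomial variable is a conditioned Poisson variable, so
$$\Pr(nT=i)=q_iL_i,\qquad q_i=\frac{\mathrm p(i-1,\rho i)}i,\qquad L_i=\frac{\mathrm p(k-i+1,\ k-\rho i)}{\mathrm p(k,k)}.$$

The sequence $(q_i)$ is the law of the total progeny of a Poisson$(\rho)$ branching process. Its survival probability $\sigma=1-\sum q_i$ satisfies $\rho\sigma=-\log(1-\sigma)\ge\sigma+\sigma^2/2$. Thus $\sigma\le2a$.

By Stirling's formula, $q_i\le i^{-3/2}(\rho e^{1-\rho})^i\le i^{-3/2}e^{-\varepsilon^2i/4}$. Hence
$$\sum_{i\ge n\ell}q_i\le C\chi(\ell),\qquad\sum_ii^2q_i\le C\varepsilon^{-3}.$$

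The quantity $\mathrm p(j,j)$ decreases with $j$, and $\mathrm p(j,\mu)\ge\mathrm p(j,j)e^{-(j-\mu)^2/\mu}$. For $i<n\ell\le np/2$ we have $k-\rho i\ge n/8$. So
$$L_i\ge1-\frac{8(1+ai)^2}n\ge1-\frac{C(1+\varepsilon^2i^2)}n .$$
Collecting these estimates,
$$\alpha(\ell)\le2a+C\chi(\ell)+\frac C{n\varepsilon}.$$
Since $1/(n\varepsilon)=\varepsilon/t^2\le a/t^2$, the lemma is proved. ∎

**2. A bound with no unspecified constant.**

For a Poisson sample, the constraint on the total mass met in 3.1 disappears. This yields a numerical inequality, which loses a factor of order $t$ when $t$ is large. Let $\bar\Phi$ be the standard normal tail, and let $\bar\Gamma_d(x)=e^{-x}\sum_{j<d}x^j/j!$.

**A.1. THEOREM.** — *For all $d\ge1$ and $t,s>0$,*
$$\pi^\pm_d(t)\le\frac{\bar\Gamma_d(2st)}{\bar\Phi(s)}.$$

*Proof.* — Let $P$ be regular. Put $\theta=\pm2s/\sqrt n$, with the sign of $Z$, and $\lambda=n\theta/(e^\theta-1)$. Let $\Pi$ be a Poisson process of intensity $\lambda P$, with $\nu$ points in all. Consider
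$$E=\Big\{\sup_y\theta\big(\Pi(B(y))-n|y|\big)>2st\Big\}.$$

Complete $P/d$ to a probability by an atom lying outside all the sets $B(y)$. Compare it with the uniform law on $d$ disjoint unit segments, where $B'_y$ is the union of the initial pieces of lengths $y_i$. By (2.3.1), Lemma 2.2 applies. We use it with a Poisson$(d\lambda)$ sample size.

The supremum in $E$ is then dominated by a sum of $d$ independent copies of $\sup_r\theta(\Pi_1(r)-nr)$, where $\Pi_1$ is a Poisson process of rate $\lambda$. The process $\exp\theta(\Pi_1(r)-nr)$ is a martingale of mean $1$. So each copy is dominated by a standard exponential variable, and $\Pr(E)\le\bar\Gamma_d(2st)$.

The probability to be bounded is $\Pr(E\mid\nu=n)$. If $\theta>0$, then $\lambda<n$ and $\Pr(E\mid\nu=j)$ increases with $j$. If $\theta<0$, both statements are reversed. It is thus enough to show that $\Pr(\nu\ge n)$, respectively $\Pr(\nu\le n)$, is at least $\bar\Phi(s)$.

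Put $\rho=\lambda/n$. The Poisson limit of the Zubkov–Serov inequalities [23] reads
$$\Pr(\nu\le n-1)\le\Phi\Big(\operatorname{sgn}(n-\lambda)\sqrt{2n(\rho-1-\log\rho)}\Big)\le\Pr(\nu\le n).$$
A direct computation shows that $\rho-1-\log\rho$ is the quantity $H(\theta)$ of Lemma 3.3. It is therefore at most $\theta^2/8=s^2/(2n)$, which gives the result. ∎

**A.2. COROLLARY.** — *For every $d\ge2$, every $n$ and every law on $\mathbb R^d$, there are $n$ points whose empirical distribution function satisfies*
$$\sup|F_n-F|\le\tfrac87\sqrt{d/n}.$$

*Proof.* — Take $t=\frac87\sqrt d$ and $s=\frac74\sqrt d$. A geometric series, Stirling's formula and the usual lower bound on the normal tail give
$$\bar\Gamma_d(4d)\le\frac{(4e^{-3})^d}{\sqrt{2\pi d}\,(3+1/d)},\qquad\bar\Phi(s)\ge\frac{e^{-49d/32}}{\sqrt{2\pi d}\,\big(\frac74+\frac4{7d}\big)}.$$
Hence $\pi_d(t)\le\frac76e^{-0.082d}<1$. ∎

*Comment.* — For Lebesgue measure on the cube, this is a bound on the star discrepancy. The corresponding constant is $10$ in [2] and about $2.5$ in [9].
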